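# Degrees of ill-posedness for affine stochastic delay differential equations with degenerate noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary solution of the $d$-dimensional equation

$$\mathrm dX(t)=\Big(\Gamma_0X(t)+\Gamma_rX(t-r)+\int_0^rG(u)X(t-u)\,\mathrm du\Big)\mathrm dt+\Sigma\,\mathrm dW(t),\qquad \operatorname{rank}\Sigma=m,$$

is observed continuously up to time $T$. Put $\kappa=\lceil d/m\rceil$. We show that, around every stable weight, the minimax risk for weight functions of Besov regularity $s$ is at least of order $T^{-s/(2s+2\kappa+1)}$. The scalar exponent $s/(2s+3)$ therefore extends only to $m=d$. The bound is sharp on an open dense set of stable weights, described by a spectral rank condition and a Kalman condition on $\Gamma_r$. There, under mild restrictions on the Besov indices, an adaptive estimator attains it up to a logarithm in the regular zone and is rate-optimal in the sparse zone. If $m<d$, every real number larger than $\kappa$ takes the place of $\kappa$ for some identifiable equation, and there are identifiable equations with smooth $G$ and arbitrarily slow minimax rates.

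*Keywords:* Besov space; controllability; degenerate noise; ill-posed inverse problem; minimax lower bound; stochastic delay equation

## 1. Introduction

### 1.1. The model

Let $a$ be a $d\times d$ matrix of finite signed measures on $[0,r]$ and $W$ an $m$-dimensional Wiener process, $1\le m\le d$. We consider

$$\mathrm dX(t)=\Big(\int_{[0,r]}a(\mathrm du)X(t-u)\Big)\mathrm dt+\Sigma\,\mathrm dW(t),\qquad \Sigma=\begin{pmatrix}I_m\\0\end{pmatrix}.\tag{1.1}$$

Any constant diffusion matrix of rank $m$ can be reduced to this form by a linear change of coordinates. The weight $a$ is to be estimated from a stationary trajectory on $[-r,T]$.

For $d=m=1$, Reiss (2005) studies weights consisting of a Besov density and point masses at the two end-points. His analysis rests on the fact that the covariance operator smooths by exactly two derivatives, whatever the weight. This leads to the exponent $s/(2s+3)$. In his Section 3.3 he expects the approach to carry over to matrices of weight measures, without specifying the diffusion matrix. We determine how far the rate carries over. The question matters for systems in which noise enters a few components and reaches the others through delayed couplings.

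### 1.2. The main results

Throughout, $\kappa=\lceil d/m\rceil$.

1. Around **every** stable weight the minimax risk is at least of order $T^{-s/(2s+2\kappa+1)}$, even if the noise-free equations are known (Theorem 4.1). With one source of noise, the exponent is thus at most $s/(2s+2d+1)$, although the unknown function has only one variable.

2. For generic weights with end-point masses and a Besov density, the rates of Reiss (2005) hold with $3$ replaced by $2\kappa+1$, for indices satisfying (1.2) below. They are attained adaptively. A logarithmic gap remains in the regular zone and none in the sparse zone (Corollary 4.3).

3. For $m<d$, every real $\nu>\kappa$ occurs in place of $\kappa$ at some identifiable weight. Arbitrarily slow rates occur too (Theorem 4.4).

The lower bound comes from a count. A segment of $X$ consists of $d$ functions on an interval of length $r$. During one delay interval the noise supplies only $m$ functions. Some directions of the segment are therefore excited only by noise that is more than $\kappa-1$ delay intervals old, and such noise has been integrated at least $\kappa$ times.

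The upper bound is governed by a rank condition on the matrix $\Gamma_r$ at the largest lag. Hörmander's condition for the instantaneous part $(\Gamma_0,\Sigma)$ does not determine the rate: it holds in all the examples of item 3.

### 1.3. Related approaches

The closest results are the scalar minimax theorems of Reiss (2002, 2005). Degeneracy need not affect rates in models without memory. For kinetic diffusions, Dexheimer and Strauch (2022) estimate the drift with the same exponent as in the elliptic case. For vector autoregressions, Tsiamis and Pappas (2021) show that degenerate noise can make the sample complexity exponential in the dimension, and they bound it through the controllability index. In their parametric problem this index enters the constant, whereas here it enters the exponent. Hörmander conditions for the marginal laws of delay equations are given by Chhaibi and Ekren (2016), and identifiability of delayed stochastic systems is also studied by Boussard *et al.* (2026).

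The covariance operator is a controllability Gramian. Its injectivity is a form of approximate controllability, which was characterized by Manitius and Triggiani (1978) and Manitius (1981). Our description of its kernel follows their ideas. Banks *et al.* (1975) show that a retarded system can reach all of $H^1$ only if $m=d$. For *neutral* systems, a spectral condition and a Kalman condition on the delayed derivative term characterize exact controllability, and the Kalman index determines the control time (Rabah and Sklyar 2007). Theorem 2.1 is a retarded counterpart in which the index bounds a loss of derivatives. We know of no earlier minimax theory for (1.1) with $m<d$.

### 1.4. Structure and notation

Section 2 treats the covariance operator, Section 3 the estimator and Section 4 the lower bounds. Their proofs occupy Sections 5, 6 and 7, respectively. The Appendix lists the facts on wavelets that we use.

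Measures on $[0,r]$ are extended by zero and identified with their densities when these exist. We write $D$ for the distributional derivative, $\hat f(z)=\int e^{-zu}f(\mathrm du)$ for the Laplace transform and $e_i$ for the unit vectors. A row measure $f$ and a column function $\varphi$ are paired by $\langle f,\varphi\rangle=\int f(\mathrm du)\varphi(u)$. The $i$th row of $a$ is $a_i$. For vector or matrix measures $f=\gamma_0\delta_0+\gamma_r\delta_r+g$, the norms

$$\|f\|_{\mathcal L^\rho}=|\gamma_0|+|\gamma_r|+\|g\|_{L^\rho},\qquad \|f\|_{s,p}=|\gamma_0|+|\gamma_r|+\|g\|_{B^s_{p,1}}$$

define the spaces $\mathcal L^\rho$ and $\mathcal B^s_{p,1}$. Weights in $\mathcal L^1$ are written $a=\Gamma_0\delta_0+\Gamma_r\delta_r+G$. The relations $\lesssim$, $\gtrsim$, $\sim$ hold up to constants independent of $T$ and of the resolution. In all statements on risks we assume

$$p,\rho\in(1,\infty),\qquad s>\max\{0,\ 1/p-1/2,\ 1/p-1/\rho\}.\tag{1.2}$$

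## 2. Affine delay equations with degenerate noise

Put $\chi_a(z)=zI-\hat a(z)$. We call $a$ *stable* if $\det\chi_a$ has no zero with $\operatorname{Re}z\ge0$. The fundamental solution $\Phi_a$ vanishes on $(-\infty,0)$ and satisfies

$$D\Phi_a=\delta_0I+a*\Phi_a=\delta_0I+\Phi_a*a,\qquad \hat\Phi_a=\chi_a^{-1}.$$

For stable $a$ it decays exponentially (Hale and Verduyn Lunel 1993). The stationary solution is $X(t)=\int_{-\infty}^t\Phi_a(t-v)\Sigma\,\mathrm dW(v)$, and $\mathbb P_a^T$ denotes its law on $[-r,T]$. By a Neumann series, all $a'$ close to $a$ in total variation are stable, and $\sup_te^{\delta t}|\Phi_{a'}(t)-\Phi_a(t)|\lesssim\|a'-a\|_{\rm TV}$ for some $\delta>0$.

Write $X_t(u)=X(t-u)$, $u\in[0,r]$, and let $Q_a$ be the covariance operator of $X_0$. For a row measure $f$ and a continuous function $\varphi$ set

$$|f|_a^2=\langle f,Q_af\rangle=\|f*\Phi_a\Sigma\|^2_{L^2(\mathbb R)},\qquad |\varphi|_a^*=\sup\{\langle f,\varphi\rangle:|f|_a\le1\}.$$

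Since $|\chi_a(\mathrm i\xi)^{-1}|\lesssim(1+|\xi|)^{-1}$, we have $|f|_a\lesssim\|f\|_{H^{-1}(\mathbb R)}$.

A change of the first $m$ rows has the form $a+\Sigma h$ with an $m\times d$ matrix measure $h$. Direct multiplication gives

$$\chi_{a+\Sigma h}^{-1}\Sigma=\chi_a^{-1}\Sigma\,(I-\hat F)^{-1},\qquad \det\chi_{a+\Sigma h}=\det\chi_a\det(I-\hat F),\qquad F=h*\Phi_a\Sigma.\tag{2.1}$$

Hence $|\cdot|_{a+\Sigma h}\sim|\cdot|_a$ uniformly for small $\|h\|_{\rm TV}$.

We call $a$ *identifiable* if no other stable weight has the same stationary law on $\mathbb R$. This is equivalent to the injectivity of $Q_a$. Indeed, a row $f\ne0$ with $|f|_a=0$ yields $h\neq0$ with $F=0$ in (2.1). Conversely, equal laws imply equal drifts, so $|a_i'-a_i|_a=0$ for every $i$.

The noise-free equations impose boundary conditions on the segments. They are expressed by the functionals

$$c_{ik}(\varphi)=\varphi_i^{(k+1)}(0)+\langle a_i,\varphi^{(k)}\rangle,\qquad i>m,\ k\ge0.$$

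**Definition 2.1.** *Let $\nu\ge1$ and $L=\lceil\nu\rceil$. A function $\varphi\in H^L([0,r];\mathbb R^d)$ is compatible if $c_{ik}(\varphi)=0$ for $i>m$ and $0\le k\le L-2$. A stable weight has degree at most $\nu$, with constant $C$, if all compatible $\varphi$ satisfy*

$$|\varphi|_a^*\le C\|\varphi\|_{L^2}^{1-\nu/L}\|\varphi\|_{H^L}^{\nu/L}.$$

The degree refers to $Q_a^{1/2}$, so the scalar case corresponds to $\nu=1$. By (2.1), the property passes from $a$ to $a+\Sigma h$, uniformly for small $h$.

**Definition 2.2.** *For $a\in\mathcal L^1$ consider the conditions*

$$\text{(H)}\quad\operatorname{rank}[\chi_a(z),\Sigma]=d\ \text{ for all }z\in\mathbb C,\qquad\qquad \text{(K}_n)\quad\operatorname{rank}[\Sigma,\Gamma_r\Sigma,\dots,\Gamma_r^{n-1}\Sigma]=d.$$

*A stable $a\in\mathcal L^1$ is generic if* (H) *holds and the first $d$ columns of $[\Sigma,\Gamma_r\Sigma,\dots,\Gamma_r^{\kappa-1}\Sigma]$ are linearly independent.*

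The two conditions describe exactly the interior of the set of identifiable weights in $\mathcal L^1$.

**Theorem 2.1.** *Let $a\in\mathcal L^1$ be stable.*

(i) *If* (H) *and* (K$_n$) *hold, then all weights in some $\mathcal L^1$-neighbourhood of $a$ are identifiable and have degree at most $n$, with a common constant.*

(ii) *If* (H) *or* (K$_d$) *fails, then $a$ is an $\mathcal L^1$-limit of stable weights that are not identifiable.*

**Proposition 2.2.** *The generic weights are open and dense among the stable weights in $\mathcal L^1$. For fixed $G$, Lebesgue-almost every pair $(\Gamma_0,\Gamma_r)$ giving a stable weight gives a generic one.*

**Example 2.1.** Let $m<d$. A *chain* of length $n$ is a system

$$\mathrm dX_1=-X_1\,\mathrm dt+\mathrm dW_1,\qquad \mathrm dX_{i+1}(t)=\Big(-X_{i+1}(t)+\int b_i(\mathrm du)X_i(t-u)\Big)\mathrm dt,\quad 1\le i<n.$$

Divide the $d$ coordinates into $m$ independent chains of maximal length $\kappa$. Take all links $b_i$ equal to $\frac12\delta_0+\delta_r$, except the last link of one chain of length $\kappa$. This link is

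$$b_{\kappa-1}=\tfrac12\delta_0+b,\qquad b\in L^1([0,r]),\quad b>0\text{ on }[0,r).$$

After reordering the coordinates we obtain a weight $a_b$ for (1.1). The matrix $\Gamma_0$ does not depend on $b$ and satisfies Hörmander's condition $\operatorname{rank}[\Sigma,\Gamma_0\Sigma,\dots,\Gamma_0^{\kappa-1}\Sigma]=d$.

**Proposition 2.3.** *The weight $a_b$ is stable and identifiable. If $b(u)=(r-u)^{\alpha-1}/\Gamma(\alpha)$ with $\alpha>0$, it has degree at most $\kappa+\alpha$.*

## 3. Construction of the estimator

### 3.1. The general idea

We estimate one row $a_i$ at a time. Only compatible functions are controlled by Definition 2.1, and wavelets are in general not compatible. They can be made so by adding a few finer wavelets near the end-points. The best scale for this correction depends on the unknown regularity. We therefore take the coarsest fit that agrees with a least-squares estimator on all sparse combinations of wavelets, in the spirit of Lepskii (1990). This fit is then thresholded as in Donoho *et al.* (1995).

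Fix $\nu\ge1$ and $s_{\max}$, and take the wavelet basis $(\psi_\lambda)$ of the Appendix. Let $V_j$ be the span of the levels $|\lambda|\le j$, and let $V_j^+$ consist of the row measures $\gamma_0\delta_0+\gamma_r\delta_r+g$ with $g\in V_j$. The projection $P_j$ and the wavelet coefficients $f_\lambda$ refer to the density of $f$; point masses are left unchanged by $P_j$. Put

$$2^J\sim\sqrt T,\qquad\varepsilon=\sqrt{\log T/T},\qquad N(\varphi)=\sum_\lambda2^{\nu|\lambda|}|\varphi_\lambda|,$$

$$|f|_T^2=\frac1T\int_0^T\langle f,X_t\rangle^2\mathrm dt,\qquad|\varphi|_T^*=\sup\{\langle f,\varphi\rangle:f\in V_J^+,\ |f|_T\le1\}.$$

Let $\mathcal D$ be the set of $\varphi\in V_J$ with at most $B$ non-zero coefficients. The integer $B$ comes from Lemma 6.1 and does not depend on $a$.

**Definition 3.1.** *Let $\bar a_i$ minimize $T|f|_T^2-2\int_0^T\langle f,X_t\rangle\,\mathrm dX_i(t)$ over $V_J^+$. Call $f\in V_J^+$ admissible if*

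$$|\langle\bar a_i-f,\varphi\rangle|\le\tau_1\varepsilon\big(|\varphi|_T^*+N(\varphi)\big)\qquad\text{for all }\varphi\in\mathcal D.$$

*In the first space $V_j^+$ containing an admissible element, let $\tilde a_i$ be the one of least Euclidean coefficient norm. The estimator $a_{i,T}$ is obtained from $\tilde a_i$ by soft thresholding the wavelet coefficients at $\tau_2\varepsilon2^{\nu|\lambda|}$. It is set to zero if $|\cdot|_T$ is not a norm on $V_J^+$ or if the result has $\mathcal L^\rho$-norm above $T$.*

### 3.2. Results

Let $M(\nu,S)$ be the set of stable weights that have degree at most $\nu$ with constant $S$ and satisfy $\|a\|_{\rm TV}\le S$ and $|\Phi_a(t)|\le Se^{-t/S}$. Define

$$\theta_{\rm reg}(\nu)=\frac s{2s+2\nu+1},\qquad\theta_{\rm sp}(\nu)=\frac{s-1/p+1/\rho}{2s+2\nu+1-2/p}.$$

**Theorem 3.1.** *The constants $\tau_1,\tau_2$ can be chosen in terms of $\nu,S,d,r$ and the basis so that, for all $s\le s_{\max}$ and $p,\rho$ satisfying* (1.2),

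$$\sup_{a\in M(\nu,S),\ \|a_i\|_{s,p}\le S}\mathbb E_a\|a_{i,T}-a_i\|_{\mathcal L^\rho}\lesssim\Big(\frac T{\log T}\Big)^{-\min\{\theta_{\rm reg}(\nu),\theta_{\rm sp}(\nu)\}}.$$

### 3.3. Discussion

The estimator uses neither $s$ nor $p$, and it does not require knowledge of the noise-free rows. It does use $\nu$, but for generic weights $\nu=\kappa$ is known. The *regular zone* $\theta_{\rm reg}<\theta_{\rm sp}$ is given by

$$\frac1p-\frac1\rho<\frac{2s}{(2\nu+1)\rho},$$

and its complement is the *sparse zone*. For $\nu=1$ the boundary is that of condition (3.3) in Reiss (2005). If $m=d$, every stable weight in $\mathcal L^1$ is generic, and we obtain the multidimensional extension anticipated there.

## 4. Lower bounds and optimality

For a stable weight $a$ we consider the local minimax risk

$$R_T(a)=\inf_{h_T}\ \sup_{\|h\|_{s,p}\le S_0}\mathbb E_{a+\Sigma h}\|h_T-h\|_{\mathcal L^\rho}.$$

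Here $S_0>0$ is any sufficiently small radius, and the infimum is over all estimators based on $(X(t))_{-r\le t\le T}$. They may depend on $a$, so the noise-free equations are known.

**Theorem 4.1.** *For every stable matrix measure $a$,*

$$R_T(a)\gtrsim T^{-s/(2s+2\lceil d/m\rceil+1)}.$$

No structure is imposed on $a$. In particular, interior point delays and singular parts cannot improve the rate.

**Theorem 4.2.** *For every generic weight $a$, we have $R_T(a)\gtrsim(T/\log T)^{-\theta_{\rm sp}(\kappa)}$.*

We say that a risk $R_T$ *has the rates of degree $\nu$* if

$$\begin{cases}T^{-\theta_{\rm reg}(\nu)}\lesssim R_T\lesssim(T/\log T)^{-\theta_{\rm reg}(\nu)}&\text{in the regular zone},\\ R_T\sim(T/\log T)^{-\theta_{\rm sp}(\nu)}&\text{in the sparse zone}.\end{cases}$$

Theorems 2.1, 3.1, 4.1 and 4.2 combine to give the following.

**Corollary 4.3.** *Let $a\in\mathcal B^s_{p,1}$ be generic. Then $R_T(a)$ has the rates of degree $\kappa$. So does the minimax $\mathcal L^\rho$-risk for the whole weight matrix over any sufficiently small $\mathcal B^s_{p,1}$-ball around $a$.*

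Outside the generic set, identifiability places no further restriction on the degree.

**Theorem 4.4.** *Let $m<d$.*

(i) *For every real $\nu>\kappa$ and $b(u)=(r-u)^{\nu-\kappa-1}/\Gamma(\nu-\kappa)$, the risk $R_T(a_b)$ has the rates of degree $\nu$.*

(ii) *For every positive function $v_T\to0$ there is $b\in C^\infty([0,r])$, positive on $[0,r)$, such that $R_T(a_b)/v_T\to\infty$ for all $s,p,\rho$ satisfying* (1.2).

For example, take $p=\rho=2$ and $m<d$. As $a$ ranges over the identifiable weights for which $-\log R_T(a)/\log T$ converges, the limits fill exactly the interval $[0,\,s/(2s+2\kappa+1)]$.

## 5. Proofs for the covariance operator

### 5.1. Two lemmas

We drop the index $a$ where no confusion can arise.

**Lemma 5.1.** *Let $a$ be stable and $\mu_j=a^{*j}+a^{*(j+1)}*\Phi$, a finite measure. If $H\in L^2$ is a row function supported in $[0,r]$ and $0\le j<n$, then*

$$D^nH*\Phi\Sigma=D^{n-j-1}(H*\mu_j\Sigma)\qquad\text{on }(jr,\infty).\tag{5.1}$$

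*If $a\in\mathcal L^1$, then for $u\in(0,r)$*

$$\mathcal T_jH(u):=(H*\mu_j\Sigma)(jr+u)=H(u)\Gamma_r^j\Sigma+(H*k_j)(u),\tag{5.2}$$

*where $k_j\in L^1(-r,r)$ depends continuously on $a$.*

**Proof.** Induction gives

$$D^{j+1}\Phi=\sum_{l<j}D^{j-l}a^{*l}+\mu_j.$$

The sum is empty or supported in $[0,(j-1)r]$. Its convolution with $H$ therefore vanishes on $(jr,\infty)$, which proves (5.1). For $a\in\mathcal L^1$, the singular part of $\mu_j$ on $((j-1)r,(j+1)r)$ is $\Gamma_r^j\delta_{jr}$. This gives (5.2), and continuity follows from that of $a\mapsto\mu_j$ in total variation. □

Convolution with an $L^1$-kernel is compact on $L^q(0,r)$, being a norm limit of convolutions with continuous kernels.

**Lemma 5.2.** *Let $a$ be stable and satisfy* (H). *If $f$ is a row distribution supported in $[0,r]$ with $f*\Phi\Sigma=0$, then $w=f*\Phi$ has compact support in $[0,\infty)$, and*

$$w\Sigma=0,\qquad f=Dw-w*a.$$

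**Proof.** Only compactness of the support needs proof. The meromorphic function $\hat w=\hat f\chi^{-1}$ satisfies $\hat w[\chi,\Sigma]=[\hat f,0]$. The leading coefficient at a pole would contradict (H), so $\hat w$ is entire. An entire quotient of functions of exponential type is of exponential type (Levin 1996). Since $\hat w$ grows at most polynomially on the imaginary axis, the Paley–Wiener–Schwartz theorem applies. □

If $w=\sum_{l\le k}w_l\delta_0^{(l)}$ with $w_k\ne0$, then $f=Dw-w*a$ satisfies

$$|\hat f(\mathrm i\xi)|\sim|\xi|^{k+1},\qquad|\xi|\to\infty.\tag{5.3}$$

Such an $f$ is not a measure, and it belongs to $H^{-n}(\mathbb R)$ exactly when $k\le n-2$.

### 5.2. Proof of Theorem 2.1

(i) Let $E$ be the Hilbert space of row distributions in $H^{-n}(\mathbb R)$ supported in $[0,r]$. It is the dual of $H^n([0,r])$. Extend $|\cdot|_a$ to $E$, allowing the value $\infty$, and put

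$$\mathcal N_a=\operatorname{span}\{D^k(\delta_0'e_i-a_i):i>m,\ 0\le k\le n-2\}.$$

The generators act as $\pm c_{ik}$. They are linearly independent by (5.3).

*Step 1: the kernel of $|\cdot|_a$ on $E$ is $\mathcal N_a$.* For $i>m$ we have $(\delta_0'e_i-a_i)*\Phi\Sigma=\delta_0e_i\Sigma=0$. Conversely, let $f\ne0$ and $|f|_a=0$. Take $w=(0,w^\circ)$ from Lemma 5.2 and let $t=\max\operatorname{supp}w$.

By (K$_n$), the last $d-m$ rows of $\Gamma_r$ are linearly independent, so they have a right inverse $A$. Then

$$(Dw-f)A=w*aA=w^\circ*\delta_r*(\delta_0I+\mu),$$

where $\mu$ is a measure on $[-r,0]$ without an atom at zero. For large $\gamma$ we have $\int e^{\gamma u}|\mu|(\mathrm du)<1$. Thus $\delta_0I+\mu$ has a convolution inverse supported in $(-\infty,0]$. The left-hand side vanishes beyond $\max(t,r)$, whence $t\le\max(t-r,0)$. So $t=0$, and (5.3) gives $f\in\mathcal N_a$.

*Step 2: a uniform estimate.* We claim that, for some $c>0$ and all $a'\in\mathcal L^1$ near $a$,

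$$|f|_{a'}\ge c\|f\|_E,\qquad f\in\mathcal N_a^\perp.\tag{5.4}$$

Otherwise there are weights $a^{(l)}\to a$ and unit vectors $f_l\in\mathcal N_a^\perp$ with $|f_l|_{a^{(l)}}\to0$. Any weak limit $f$ satisfies $f*\Phi_a\Sigma=0$. By Step 1, $f_l\rightharpoonup0$.

Let $\Pi f$ be the element of a fixed $dn$-dimensional subspace of $C_c^\infty(0,r)$ with the same moments of order less than $n$ as $f$. Then

$$f_l=D^nH_l+\Pi f_l,\qquad\|f_l\|_E\sim\|H_l\|_{L^2}+\|\Pi f_l\|_{L^2},$$

with $H_l$ supported in $[0,r]$. We obtain $\Pi f_l\to0$, $H_l\rightharpoonup0$ and $|D^nH_l|_{a^{(l)}}\to0$.

For $j<n$, form $\mathcal T_jH_l$ with the weight $a^{(l)}$. This sequence tends weakly to zero in $L^2(0,r)$. By (5.1), its derivative of order $n-j-1$ tends to zero in norm. Rellich's theorem shows that $\mathcal T_jH_l\to0$ in norm. Compactness and continuity in (5.2) now give $H_l\Gamma_r^j\Sigma\to0$ for all $j<n$. By (K$_n$), $H_l\to0$, contradicting $\|f_l\|_E=1$.

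*Step 3.* The generators of $\mathcal N_{a'}$ depend continuously on $a'$, so $E=\mathcal N_{a'}\oplus\mathcal N_a^\perp$ for $a'$ near $a$. Decompose a measure $f=f'+f''$ accordingly. If $\varphi$ is compatible for $a'$, then (5.4) yields

$$|\langle f,\varphi\rangle|=|\langle f'',\varphi\rangle|\lesssim|f''|_{a'}\|\varphi\|_{H^n}=|f|_{a'}\|\varphi\|_{H^n}.$$

This is the bound on the degree. If $|f|_{a'}=0$, then $f\in\mathcal N_{a'}$, and (5.3) forces $f=0$.

(ii) Suppose $v\Sigma=0$ and $v\chi_a(z_0)=0$ for a complex row $v\ne0$. Then

$$\hat f(z)=\frac{v\chi_a(z)}{z-z_0}=v-v\,\frac{\hat a(z)-\hat a(z_0)}{z-z_0}$$

is the transform of $v\delta_0$ plus a bounded density on $[0,r]$, and $\hat f\chi_a^{-1}\Sigma=0$. Taking real or imaginary parts, we see that a weight violating (H) is not identifiable.

If (K$_d$) fails, the annihilator of the Kalman matrix is invariant under $\Gamma_r$. So there is $v\ne0$ with $v\Sigma=0$ and $v\Gamma_r=\mu v$, $\mu\in\mathbb C$. Choose $z_l=-x_l+\mathrm iy_l$ with

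$$x_l\to\infty,\qquad y_l/x_l\to\infty,\qquad z_le^{rz_l}\to\mu.$$

For $\mu=0$ take $x_l=l$, $y_l=l^2$. Otherwise take $ry_l=2\pi l+\arg\mu-\pi/2$ and $rx_l=\log(y_l/|\mu|)$. Dominated convergence gives $e^{rz_l}v\chi_a(z_l)\to0$.

Integrate $e^{z_l(r-u)}$ against probability densities concentrated sufficiently close to $r$ and to $r-\pi/(2y_l)$. The results tend to $1$ and $\mathrm i$. Real combinations of these two densities therefore give matrix functions $G_l\to0$ in $L^1$ with $\hat G_l(z_l)=|v|^{-2}v^*v\chi_a(z_l)$. The weights $a+G_l$ violate (H) and are stable for large $l$. □

### 5.3. Proof of Proposition 2.2

The determinant in Definition 2.2 is a polynomial in $\Gamma_r$. It is non-zero for the shift $e_i\mapsto e_{i+m}$. Openness follows from Theorem 2.1(i), since identifiability implies (H).

It remains to prove (H) for almost every $\Gamma_0$, with $\Gamma_r$ and $G$ fixed. We may assume $m<d$. Write $\chi_a=\chi^\circ-\Gamma_0$. Failure of (H) means that $v\Gamma_0=v\chi^\circ(z)$ for some $z$ and some $v\ne0$ with $v\Sigma=0$.

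Suppose first that $\operatorname{Re}v$ and $\operatorname{Im}v$ are independent. Up to scaling, $(v,z)$ has $2(d-m)$ real parameters, and $\Gamma_0$ then lies in an affine space of dimension $d^2-2d$. These $\Gamma_0$ form a smooth image of a manifold of dimension $d^2-2m$, hence a null set.

Otherwise $v$ can be taken real and of unit length. The triples $(v,z,\Gamma_0)$ with $v\Gamma_0=\operatorname{Re}v\chi^\circ(z)$ form a manifold of dimension $d^2-m+1\le d^2$. We also need $\operatorname{Im}(v\chi^\circ(z)v^\top)=0$. For each $v$ this confines $z$ to a planar null set, because $v\chi^\circ v^\top$ is entire and non-constant. The corresponding $\Gamma_0$ again form a null set. □

### 5.4. Proof of Proposition 2.3

Stability follows from $\det\chi=(z+1)^d$. The chains are independent, so we treat them separately.

*Identifiability.* In a chain of length $n$, the equations $v\Sigma=0$, $v\chi(z)=0$ read

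$$v_1=0,\qquad(z+1)v_i=\hat b_i(z)v_{i+1}\quad(i<n),\qquad(z+1)v_n=0.$$

They imply $v=0$, by backward induction if $z\ne-1$ and by $\hat b_i(-1)>0$ otherwise. Thus (H) holds.

For a measure $f$ with $|f|_a=0$, Lemma 5.2 gives $w_1=0$ and $f_i=Dw_i+w_i-w_{i+1}*b_i$. Right end-points of compact supports add under convolution (Hörmander 1983, Theorem 4.3.3), and $r\in\operatorname{supp}b_i$. By induction, every $w_i$ is supported in $\{0\}$. Then (5.3) gives $f=0$.

*Degree.* The unmodified chains have degree at most $\kappa$ by Theorem 2.1, and hence at most $\nu=\kappa+\alpha$. Consider the modified chain. For $x\in H^1(0,\infty)$ put

$$\mathcal Kx=-x'-a\star x,\qquad(a\star x)(u)=\int a(\mathrm dt)x(u+t).$$

If $\mathcal Kx=\Sigma v$, integration by parts gives $x(u)=\int_0^\infty\Phi(t)\Sigma v(u+t)\,\mathrm dt$. Consequently

$$\big|x|_{[0,r]}\big|_a^*\le\|v\|_{L^2}.\tag{5.5}$$

Let $\varphi$ be compatible and $A=\|\varphi\|_{L^2}^{1-\nu/L}\|\varphi\|_{H^L}^{\nu/L}$. Write $H^\sigma_t$ for the elements of $H^\sigma(\mathbb R)$ vanishing on $(-\infty,t)$. Extend $\varphi$ to a function $x^0$ on $[0,\infty)$, supported in $[0,2r]$, by an operator bounded on $L^2$ and $H^L$.

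For $i\ge2$ let $q_i=(\mathcal Kx^0)_i$. Since $q_i^{(k)}(0)=-c_{ik}(\varphi)=0$ for $k\le L-2$, the extension of $q_i$ by zero lies in $H_0^{L-1}$. Interpolating between $\|q_i\|_{L^2}\lesssim\|\varphi\|_{H^1}$ and $\|q_i\|_{H^{L-1}}\lesssim\|\varphi\|_{H^L}$ gives $\|q_i\|_{H^{\nu-1}}\lesssim A$.

We construct $z_i\in H^i_r$, of norm $\lesssim A$, such that

$$-z_i'+z_i-b_{i-1}\star z_{i-1}=-q_i,\qquad2\le i\le\kappa.\tag{5.6}$$

The Riemann–Liouville derivative $y=D^\alpha q_\kappa$ lies in $H_0^{\kappa-1}$. Let $\zeta\in C_c^\infty(\mathbb R)$ equal one on $[0,r]$, let $0\ne\zeta_1\in C_c^\infty(2r,3r)$ be non-negative, and put

$$z_{\kappa-1}=(\zeta y)(\cdot-r)+c\,\zeta_1.$$

For $u\in[0,r]$,

$$(b_{\kappa-1}\star z_{\kappa-1})(u)=\frac1{\Gamma(\alpha)}\int_0^ut^{\alpha-1}y(u-t)\,\mathrm dt=q_\kappa(u).$$

So $g=b_{\kappa-1}\star z_{\kappa-1}-q_\kappa$ lies in $H_r^{\kappa-1}$ and has compact support. Choose $c$, with $|c|\lesssim A$, so that $\int e^{-t}g(t)\,\mathrm dt=0$. Then $z_\kappa(u)=\int_u^\infty e^{u-t}g(t)\,\mathrm dt$ belongs to $H_r^\kappa$ and solves (5.6) for $i=\kappa$. For $i=\kappa-1,\dots,2$, equation (5.6) is solved successively by

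$$z_{i-1}=\sum_{l\ge1}(-\tfrac12)^{l-1}(q_i-z_i'+z_i)(\cdot-lr)\in H_r^{i-1}.$$

Now $x=x^0+z$ equals $\varphi$ on $[0,r]$, and $\mathcal Kx=\Sigma(x_1-x_1')$ with $\|x_1\|_{H^1}\lesssim A$. Apply (5.5). □

## 6. Proof of the upper bound

Constants in this section are uniform over $M(\nu,S)$.

### 6.1. Test functions

Collect the boundary functionals in the vector

$$\ell_j(\varphi)=\Big(\varphi(0),\ \varphi(r),\ \big(2^{-j(k+1)}c_{ik}(\varphi)\big)_{i>m,\,0\le k\le L-2}\Big).$$

**Lemma 6.1.** *There are integers $j_0,B$ independent of $a$ and $S$, and an integer $j_1$ depending on $S$, with the following property. For $j\ge j_1$ there is a space $U_j$, spanned by fewer than $B$ wavelets with $j<|\lambda|\le j+j_0$, in which $\ell_j(\beta)=y$ has, for every $y$, a solution with $\|\beta\|_{L^2}\lesssim2^{-j/2}|y|$.*

**Proof.** Choose smooth functions $\zeta_k$ on $[0,\infty)$, supported in $[0,r/2]$, with $\zeta_k^{(l)}(0)=\mathbf 1_{k=l}$ for $0\le k,l<L$. Put $K=2^{j+j_0/2}$. The functions

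$$\zeta_0(Ku)e_i,\quad\zeta_0(K(r-u))e_i\quad(i\le d),\qquad\zeta_{k+1}(Ku)e_i\quad(i>m,\ k\le L-2)$$

are dual to the functionals $\varphi_i(0)$, $\varphi_i(r)$ and $K^{-k-1}\varphi_i^{(k+1)}(0)$.

Apply $P_{j+j_0}-P_j$ to each of them. By (A.2), this changes them by $O(2^{-j_0/2})$ in the norm $\max_{l<L}K^{-l}\|\varphi^{(l)}\|_\infty$. The remaining terms $K^{-k-1}\langle a_i,\varphi^{(k)}\rangle$ are $O(S/K)$. Choosing first $j_0$ and then $j_1$ large makes the matrix of the scaled functionals differ from the identity by at most $1/2$.

The projected functions have $L^2$-norm $O(2^{-j/2})$. They involve only wavelets meeting two intervals of length $O(1/K)$, and the number of these is bounded in terms of $j_0$. □

Let $\omega_a$ be the sum of $\delta_0$, $\delta_r$ and the variation measures of the entries of $a$. Put

$$w_\lambda=2^{|\lambda|/2}\omega_a(\operatorname{supp}\psi_\lambda),\qquad\text{so that}\quad\sum_{|\lambda|=j}w_\lambda\lesssim2^{j/2}.\tag{6.1}$$

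**Lemma 6.2.** *Let $j\ge j_1$ and $|\lambda|\le j$. There is $\varphi\in\psi_\lambda+U_j$ such that $\langle f,\varphi\rangle=f_\lambda$ for all $f\in V_j^+$ and*

$$|\varphi|_a^*+N(\varphi)\lesssim2^{\nu|\lambda|}+2^{(\nu-1/2)j}w_\lambda.$$

*Each coordinate of the point masses of $f\in V_j^+$ is likewise represented by some $\varphi\in U_j$ with $|\varphi|_a^*+N(\varphi)\lesssim2^{(\nu-1/2)j}$.*

**Proof.** By Definition 2.1 and (A.1), compatible functions in $V_{l+j_0}$ satisfy $|\varphi|_a^*\lesssim2^{\nu l}\|\varphi\|_{L^2}$.

Let $l_0=\max(|\lambda|,j_1)$. For $l\ge l_0$ we have $|\ell_l(\psi_\lambda)|\lesssim w_\lambda$. Lemma 6.1 gives $\beta_l\in U_l$ with $\ell_l(\psi_\lambda+\beta_l)=0$ and $\|\beta_l\|_{L^2}\lesssim2^{-l/2}w_\lambda$. Put

$$\varphi=\psi_\lambda+\beta_j=(\psi_\lambda+\beta_{l_0})+\sum_{l=l_0}^{j-1}(\beta_{l+1}-\beta_l).$$

Every summand is compatible, and summing the geometric series bounds $|\varphi|_a^*$. The bound for $N(\varphi)$ holds because $\beta_j$ has fewer than $B$ coefficients. The function $\varphi$ vanishes at both end-points and $\beta_j\perp V_j$, so $\langle f,\varphi\rangle=f_\lambda$.

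For a point mass, solve $\ell_j(\varphi)=y$ with the corresponding unit vector $y$. □

Taking $j=J$ and summing over the coordinates gives

$$\|f\|_{\rm TV}\lesssim2^{(\nu+1)J}|f|_a,\qquad f\in V_J^+.\tag{6.2}$$

### 6.2. The least-squares estimator

**Proposition 6.3.** *For large $T$, with probability $1-O(T^{-2})$, the seminorm $|\cdot|_T$ is a norm on $V_J^+$ and all $\varphi\in\mathcal D$ satisfy*

$$|\varphi|_T^*\le2|\varphi|_a^*,\qquad|\langle\bar a_i-P_Ja_i,\varphi\rangle|\le C_1\varepsilon|\varphi|_T^*.$$

*The constant $C_1$ does not depend on $s$ or $p$.*

**Proof.** We use the inequality of Laurent and Massart (2000, Lemma 1). If a centred Gaussian element $Z$ of a Hilbert space has a covariance operator of trace $t$ and norm at most $\Lambda$, then

$$\mathbb P\big(|\|Z\|^2-t|>2\sqrt{t\Lambda x}+2\Lambda x\big)\le2e^{-x}.\tag{6.3}$$

By (6.2), the space $V_J^+$ has a $|\cdot|_a$-orthonormal basis $f_1,\dots,f_n$, where $n\sim\sqrt T$. Set

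$$Y(t)=(\langle f_l,X_t\rangle)_l,\qquad\Xi=\frac1T\int_0^TYY^\top\mathrm dt,\qquad Z=\int_0^TY\,\mathrm d(\Sigma W)_i.$$

If $f\in V_J^+$ and $|f|_a=1$, then $y=f*\Phi\Sigma$ has $L^2$-norm one, and (6.2) gives $|y(t)|\lesssim T^{(\nu+1)/2}e^{-t/S}$. Splitting the integral at a multiple of $\log T$ shows $\|y\|_{L^1}^2\lesssim\log T$. The covariance operator of $\langle f,X_\cdot\rangle$ on $L^2(0,T)$ therefore has trace $T$ and norm $O(\log T)$. Apply (6.3) on a $1/4$-net of the unit sphere, of size at most $9^n$. With probability $1-O(e^{-n})$ this gives

$$\|\Xi-I\|\lesssim\varepsilon\sqrt n=o(1).\tag{6.4}$$

For a unit vector $e$, the exponential martingale inequality yields

$$\mathbb P\big(|e^\top Z|>2\sqrt{Tx},\ \|\Xi\|\le2\big)\le2e^{-x}.$$

The vectors $\underline\varphi=(\langle f_l,\varphi\rangle)_l$, $\varphi\in\mathcal D$, lie in at most $n^B$ deterministic subspaces of dimension at most $B$. Using nets again, with probability $1-O(T^{-2})$ we have

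$$|Z|\lesssim\sqrt{Tn},\qquad|\underline\varphi^\top Z|\lesssim T\varepsilon|\underline\varphi|\quad\text{for all }\varphi\in\mathcal D.\tag{6.5}$$

Let $g=a_i-P_Ja_i$. The density of $a_i$ is bounded in $L^2$, uniformly in $s$ and $p$. Hence (A.1) gives $\mathbb E|g|_T^2=|g|_a^2\lesssim2^{-2J}\sim T^{-1}$. By (6.3), $|g|_T\lesssim\varepsilon$ with probability $1-O(T^{-2})$.

On these events, $(|\varphi|_T^*)^2=\underline\varphi^\top\Xi^{-1}\underline\varphi$ and $|\underline\varphi|\le|\varphi|_a^*$, which gives the first claim. The normal equations and the Cauchy–Schwarz inequality give

$$|\langle\bar a_i-P_Ja_i,\varphi\rangle|\le T^{-1}|\underline\varphi^\top\Xi^{-1}Z|+|\varphi|_T^*|g|_T.$$

By (6.4) and (6.5), the first term is of order at most $\varepsilon|\underline\varphi|(1+n/\sqrt T)\lesssim\varepsilon|\varphi|_T^*$. □

### 6.3. Proof of Theorem 3.1

Outside the event of Proposition 6.3 the loss is $O(T)$, which contributes $O(T^{-1})$ to the risk. We work on that event.

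Let $j_*$ be the least $j\ge j_1$ such that $|(a_i)_\lambda|\le\varepsilon2^{\nu|\lambda|}$ for all $|\lambda|>j$. Then

$$2^{j_*}\lesssim\varepsilon^{-1/(s+\nu+1/2-1/p)}=o(2^J)\tag{6.6}$$

by (1.2). For $\tau_1\ge\max(C_1,1)$, the measure $P_{j_*}a_i$ is admissible. Thus $\tilde a_i\in V_{j_*}^+$ and

$$|\langle\tilde a_i-P_{j_*}a_i,\varphi\rangle|\le4\tau_1\varepsilon(|\varphi|_a^*+N(\varphi)),\qquad\varphi\in\mathcal D.$$

By (6.6), the functions of Lemma 6.2 with $j=j_*$ belong to $\mathcal D$. The error in the point masses is therefore $O(\varepsilon2^{(\nu-1/2)j_*})$, and

$$|(\tilde a_i-a_i)_\lambda|\le C_2\varepsilon\big(2^{\nu|\lambda|}+2^{(\nu-1/2)j_*}w_\lambda\big),\qquad|\lambda|\le j_*.$$

Take $\tau_2\ge\max(C_2,1)$. Soft thresholding at height $t$ is 1-Lipschitz. It maps a number within $t$ of $x$ to one within $\min(|x|,2t)$ of $x$. So the coefficient errors after thresholding are bounded by

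$$\min\{|(a_i)_\lambda|,\ 2\tau_2\varepsilon2^{\nu|\lambda|}\}+C_2\varepsilon2^{(\nu-1/2)j_*}w_\lambda\mathbf 1_{|\lambda|\le j_*}.\tag{6.7}$$

By (6.1), (6.6) and $\rho>1$, the second term and the point masses contribute at most a multiple of

$$\varepsilon2^{(\nu-1/2)j_*}\sum_{j\le j_*}2^{j(1-1/\rho)}\lesssim\varepsilon^{2\theta_{\rm sp}(\nu)}$$

to the loss.

For the first term we use the pointwise argument of Hedberg (1972). Put $\sigma=\nu+1/2$ and $A(u)=\sum_\lambda2^{s|\lambda|}|(a_i)_\lambda||\psi_\lambda(u)|$, so that $\|A\|_{L^p}\lesssim S$. The contribution at $u$ is at most a multiple of

$$\sum_j\min\{2^{-sj}A(u),\ \varepsilon2^{\sigma j}\}\lesssim\varepsilon^{s/(s+\sigma)}A(u)^{\sigma/(s+\sigma)}.$$

If $\rho\sigma\le p(s+\sigma)$, its $L^\rho$-norm is $O(\varepsilon^{2\theta_{\rm reg}(\nu)})$.

Otherwise (1.2) allows us to choose $p'\in(p,\rho)$ and $s'=s-1/p+1/p'>0$ with $\rho\sigma=p'(s'+\sigma)$. Since $B^s_{p,1}\subset B^{s'}_{p',1}$, the same argument gives the bound $\varepsilon^{s'/(s'+\sigma)}=\varepsilon^{2\theta_{\rm sp}(\nu)}$.

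In particular, the cut-off at norm $T$ is inactive on this event for large $T$. □

## 7. Proofs of the lower bounds

### 7.1. Reduction to the covariance operator

The following bound includes the information carried by the stationary initial segment.

**Lemma 7.1.** *Let $a$ be stable. For $T\ge1$ and sufficiently small $\|h\|_{\rm TV}$,*

$$\mathrm{KL}(\mathbb P^T_{a+\Sigma h}\,\|\,\mathbb P_a^T)\lesssim T\|h*\Phi_a\Sigma\|_{L^2}^2.$$

**Proof.** It suffices to prove a uniform bound for finite-dimensional marginals. A linear combination of finitely many observations has the form $\int f(\mathrm du)X(T-u)$ with a discrete row measure $f$ on $[0,T+r]$. Put $A_f(\xi)=\hat f(\mathrm i\xi)\chi_a(\mathrm i\xi)^{-1}\Sigma$. By (2.1), its variances under the two laws are

$$\frac1{2\pi}\int|A_f|^2\quad\text{and}\quad\frac1{2\pi}\int A_fMA_f^*,\qquad M=(I-\hat F)^{-1}(I-\hat F^*)^{-1}.$$

For small $h$ we have $\|M-I\|\le1/2$ and $\|M-I\|\lesssim|\hat F|$ on the imaginary axis.

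The function $A_f\det\chi_a=\hat f\,(\operatorname{adj}\chi_a)\Sigma$ is the Fourier transform of a distribution supported in $[0,T+dr]$. This distribution is unchanged by multiplication with $\zeta(\cdot/T)$, where $\zeta\in C_c^\infty$ equals one near $[0,1+dr]$. Since $|\det\chi_a(\mathrm i\xi)|\sim(1+|\xi|)^d$,

$$|A_f(\xi)|\lesssim\int|A_f(\eta)|(1+|\xi-\eta|)^d\,T|\hat\zeta(\mathrm iT(\xi-\eta))|\,\mathrm d\eta\lesssim\sqrt T\|A_f\|_{L^2}.$$

Fix the observation times, and let $(A_l)$ be an orthonormal basis of the real space of these $A_f$ in $L^2(\mathrm d\xi/2\pi)$. The last estimate implies $\sum_l|A_l(\xi)|^2\lesssim T$.

The two covariance forms have the same kernel. In this basis their matrices are $I$ and $I+C$ with $\|C\|\le1/2$. Bessel's inequality gives

$$\mathrm{KL}=\tfrac12\big(\operatorname{tr}C-\log\det(I+C)\big)\le\|C\|_{\rm HS}^2\lesssim\sum_l\|A_l(M-I)\|_{L^2}^2\lesssim T\|F\|_{L^2}^2.\qquad\square$$

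**Lemma 7.2.** *Let $a$ be stable and $c>0$. Suppose that for every large integer $K$ there is a family of row functions $f_l$ of one of the following types.*

(i) *There are at least $2^{cK}$ of them, with $\|f_l\|_{s,p}\lesssim K^s$, $|f_l|_a\lesssim K^{-\nu}$ and mutual $L^\rho$-distances $\gtrsim1$.*

(ii) *There are at least $cK$ of them, with $\|f_l\|_{s,p}\lesssim K^{s-1/p}$, $|f_l|_a\lesssim K^{-\nu-1/2}$ and mutual $L^\rho$-distances $\gtrsim K^{-1/\rho}$.*

*Then $R_T(a)\gtrsim T^{-\theta_{\rm reg}(\nu)}$ in case* (i), *and $R_T(a)\gtrsim(T/\log T)^{-\theta_{\rm sp}(\nu)}$ in case* (ii).

**Proof.** Let $h_l$ have first row $\gamma K^{-s}f_l$ in case (i) and $\gamma K^{-s+1/p}f_l$ in case (ii), the other rows being zero. Choose

$$K\sim T^{1/(2s+2\nu+1)}\qquad\text{or}\qquad K\sim(T/\log T)^{1/(2s+2\nu+1-2/p)},$$

respectively. For small $\gamma$ we have $\|h_l\|_{s,p}\le S_0$. By Lemma 7.1, the divergences from $\mathbb P_a^T$ are $O(\gamma^2K)$ or $O(\gamma^2\log K)$. For small $\gamma$ this is a small fraction of the logarithm of the number of hypotheses. Fano's inequality (Tsybakov 2009, Chapter 2) bounds the risk below by a multiple of their separation. □

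### 7.2. Proof of Theorem 4.1

Put $k=\kappa-1$, so that $mk<d$. Choose $\eta>0$ so small that $\ell=r-2\eta>0$ and $\ell'=kr+2\eta$ satisfy

$$d(1-\eta)\ell>m(1+\eta)\ell'.\tag{7.1}$$

Let $\zeta\in C_c^\infty(0,r)$ equal one on $[\eta,r-\eta]$, and let $\zeta_1\in C_c^\infty(-\eta,kr+\eta)$ equal one on $[0,kr]$.

*Step 1: a large space of weakly excited directions.* Consider the real $\mathbb R^{1\times d}$-valued trigonometric polynomials $P$ of period $\ell$ with frequencies $\eta K\le|\omega|\le K$. They form a space of dimension $d(1-\eta)\ell K/\pi+O(1)$. Put

$$y_P=D^\kappa(\zeta P)*\Phi\Sigma.$$

We require that the Fourier coefficients of $\zeta_1y_P$ on $(-\eta,kr+\eta)$ vanish at all frequencies $|\omega|\le(1+\eta)K$. Since $y_P$ has $m$ components, these are $m(1+\eta)\ell'K/\pi+O(1)$ real linear conditions. By (7.1), the solutions form a space $E_K$ of dimension $n_K\ge cK$.

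Let $P\in E_K$ be bounded by $2$ in every coordinate. For every $q$, the Fourier transform of $\zeta P$ is $O\big(K(1+(|\xi|-K)_+)^{-q}\big)$. Hence those of $y_P$ and $\zeta_1y_P$ are

$$O\big(K^{\kappa+1}(1+(|\xi|-K)_+)^{-q}\big)\qquad\text{for every }q.$$

Only frequencies above $(1+\eta)K$ remain in the Fourier series of $\zeta_1y_P$. Parseval's identity with large $q$ gives $\|y_P\|_{L^2(0,kr)}\lesssim1$.

On $(kr,\infty)$, formula (5.1) with $n=\kappa$ and $j=k$ reads $y_P=(\zeta P)*\mu_k\Sigma$. This is bounded in $L^2$ by Young's inequality. Altogether,

$$|D^\kappa(\zeta P)|_a\lesssim1.\tag{7.2}$$

*Step 2: packing.* Evaluate $P\in E_K$ at $n=\lceil2K\ell\rceil$ equidistant points of a period. By Bernstein's inequality, each coordinate of $P$ is bounded by twice its largest sampled modulus. The discrete and continuous mean squares of $P$ agree. We thus identify $E_K$ with a subspace of $\mathbb R^{dn}$.

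By the theorem of Vaaler (1979), an $n_K$-dimensional central section of $[-1,1]^{dn}$ has volume at least $2^{n_K}$. A Euclidean ball of radius $\sqrt{n_K}/5$ in dimension $n_K$ has volume at most one. A maximal $\sqrt{n_K}/5$-separated subset of the section therefore has at least $2^{n_K}$ points. These correspond to polynomials $P_l\in E_K$, bounded by $2$ in every coordinate, with mutual distances $\gtrsim1$ in $L^2(\eta,r-\eta)$.

*Step 3.* Put $f_l=K^{-\kappa}D^\kappa(\zeta P_l)$. Then $\|D^jf_l\|_\infty\lesssim K^j$ for every $j$, so $\|f_l\|_{s,p}\lesssim K^s$ by (A.3). By (7.2), $|f_l|_a\lesssim K^{-\kappa}$.

All frequencies have modulus at least $\eta K$, so the $f_l$ have mutual $L^2$-distances $\gtrsim1$. As they are uniformly bounded, the same is true in $L^1$ and hence in $L^\rho$. Lemma 7.2(i) with $\nu=\kappa$ completes the proof. □

### 7.3. Proof of Theorem 4.2

Let $\mathcal T$ consist of the first $d$ components of $(\mathcal T_0,\dots,\mathcal T_{\kappa-1})$. By (5.2) and genericity, $\mathcal T$ is multiplication by an invertible matrix plus a compact convolution. It is therefore Fredholm on every $L^q(0,r)$.

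Fix an integer $n>s+\kappa$. On $W_0^{n,p}(0,r)$ the operator commutes with derivatives of order at most $n$. So it is also Fredholm from $W_0^{n,p}$ to $W^{n,p}$. Consequently there is a subspace $\mathcal Z\subset W_0^{n,p}$ of finite codimension on which

$$\|H\|\lesssim\|\mathcal TH\|\qquad\text{in each of the norms of }L^2,\ L^p,\ W^{n,p}.\tag{7.3}$$

Its image $\mathcal T\mathcal Z$ has some finite codimension $n_1$ in $W^{n,p}$.

Divide $(0,r)$ into $K$ equal intervals. In each place $n_1+1$ disjoint copies of a fixed smooth bump, dilated by the factor $1/K$. In the $l$th interval some linear combination $\Psi_l$, with largest coefficient of modulus one, satisfies

$$(0,\dots,0,\Psi_l)=\mathcal TH_l,\qquad H_l\in\mathcal Z.$$

Put $f_l=K^{-\kappa}D^\kappa H_l$. By (7.3) and interpolation, $\|H_l\|_{W^{j,p}}\lesssim K^{j-1/p}$ for $j\le n$. So (A.3) gives $\|f_l\|_{s,p}\lesssim K^{s-1/p}$. Since $\mathcal T$ is bounded on $L^\rho$,

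$$\|f_l-f_{l'}\|_{L^\rho}\gtrsim K^{-\kappa}\|D^\kappa(\Psi_l-\Psi_{l'})\|_{L^\rho}\gtrsim K^{-1/\rho},\qquad l\ne l'.$$

Finally, $m(\kappa-1)<d$ implies $\mathcal T_jH_l=0$ for $j\le\kappa-2$. By (5.1), the function $f_l*\Phi\Sigma$ vanishes on $(0,(\kappa-1)r)$ and equals $K^{-\kappa}H_l*\mu_{\kappa-1}\Sigma$ afterwards. Thus

$$|f_l|_a\lesssim K^{-\kappa}\|H_l\|_{L^2}\lesssim K^{-\kappa-1/2},$$

and Lemma 7.2(ii) applies. □

### 7.4. Proof of Theorem 4.4

We use the coordinates of the modified chain and write $a=a_b$. Split $b_{\kappa-1}=b^\flat+b^\sharp$ with $b^\flat$ supported in $[0,r-\eta]$. For $\phi\in C_c^\infty(0,\eta)$, the row

$$f_\phi=(\phi'+\phi)e_\kappa-(\phi*b^\flat)e_{\kappa-1}$$

is smooth and supported in $(0,r)$. It equals $\phi*(\delta_0'e_\kappa-a_\kappa)+(\phi*b^\sharp)e_{\kappa-1}$, and convolution with $\Phi\Sigma$ annihilates the first term. The chain structure gives $|e_{\kappa-1}\chi(\mathrm i\xi)^{-1}\Sigma|\lesssim(1+|\xi|)^{1-\kappa}$. Hence

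$$|f_\phi|_a\lesssim\|\phi*b^\sharp\|_{H^{1-\kappa}(\mathbb R)}.\tag{7.4}$$

(i) The upper bounds follow from Proposition 2.3, formula (2.1) and Theorem 3.1, applied to the first $m$ rows.

For the lower bounds take $\eta=r/2$ and $b^\sharp=\zeta b$, where $\zeta$ is smooth, vanishes on $[0,r/4]$ and equals one on $[r/2,r]$. The only singularity of $b^\sharp$ is the power singularity at $r$, so $|\hat b^\sharp(\mathrm i\xi)|\lesssim(1+|\xi|)^{\kappa-\nu}$. Then (7.4) becomes $|f_\phi|_a\lesssim\|\phi\|_{H^{1-\nu}}$.

Fix $0\ne\psi\in C_c^\infty(0,r/2)$ and put

$$\Psi=\sum_{l=0}^{K-1}\omega_l\,\psi(K\cdot-lr/2),\quad\omega\in\{0,1\}^K,\qquad\phi=K^{-L-1}D^L\Psi.$$

Interpolation between integer Sobolev norms and (A.3) give

$$|f_\phi|_a\lesssim K^{-L-1}\|\Psi\|_{H^{L+1-\nu}}\lesssim K^{-\nu}\|\Psi\|_{L^2},\qquad\|f_\phi\|_{s,p}\lesssim K^s\|\Psi\|_{L^p}.$$

The last component of $f_\phi$ is $\sum_l\omega_l(\psi^{(L+1)}+K^{-1}\psi^{(L)})(K\cdot-lr/2)$. For large $K$, vectors $\omega$ at Hamming distance $n$ therefore give functions at $L^\rho$-distance $\gtrsim(n/K)^{1/\rho}$. A Varshamov–Gilbert code satisfies Lemma 7.2(i), and the unit vectors satisfy Lemma 7.2(ii).

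(ii) For $n\ge2$ choose $0\ne\phi_n\in C_c^\infty(0,r/n)$ with $\|\phi_n\|_{C^n}\le1/n$, and put $d_n=\|\phi_n'+\phi_n\|_{L^1}>0$. Choose $T_n\uparrow\infty$ such that $v_T\le d_n/n$ for $T\ge T_n$. Then take $b\in C^\infty([0,r])$, positive on $[0,r)$, with

$$\int_0^rb\le1,\qquad\int_{r-r/n}^rb\le T_{n+1}^{-1}\quad\text{for all }n\ge2.$$

A locally finite sum of bumps on $[0,r)$ with sufficiently small coefficients has these properties.

Use $\eta=r/n$ and $b^\sharp=b\mathbf 1_{(r-r/n,r]}$. Then $\|f_{\phi_n}\|_{s,p}\to0$ for all $s$ and $p$, while $\|f_{\phi_n}\|_{L^\rho}\gtrsim d_n$. By (7.4), $|f_{\phi_n}|_a\lesssim T_{n+1}^{-1}$.

Let $h_n$ have first row $f_{\phi_n}$ and all other rows zero. For $T_n\le T<T_{n+1}$, Lemma 7.1 gives $\mathrm{KL}(\mathbb P^T_{a+\Sigma h_n}\|\mathbb P^T_a)\lesssim T_{n+1}^{-1}\to0$. Le Cam's two-point bound yields $R_T(a)\gtrsim d_n\ge nv_T$. □

## Appendix: Wavelets and function spaces

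We use the orthonormal wavelets on $[0,r]$ of Cohen *et al.* (1993), with one copy for each coordinate. The index $\lambda$ includes the coordinate, and level $0$ contains the scaling functions. The basis functions are of class $C^R$ and reproduce polynomials of degree less than $R$, where $R>\max(s_{\max},L+1)$.

The supports at level $j$ have length $O(2^{-j})$ and bounded overlap. Moreover, $\|\psi_\lambda^{(k)}\|_{L^q}\lesssim2^{|\lambda|(k+1/2-1/q)}$ for $k\le R$. For $s<R$ we take

$$\|g\|_{B^s_{p,1}}=\sum_j2^{j(s+1/2-1/p)}\Big(\sum_{|\lambda|=j}|g_\lambda|^p\Big)^{1/p},$$

which is equivalent to the usual Besov norm. Under (1.2), it dominates $\|g\|_{L^2}$ up to a constant independent of $s$ and $p$.

The following standard Bernstein and Jackson estimates follow from these properties; see Cohen (2000). For $\varphi\in V_j$ and $g\in L^2$,

$$\|\varphi\|_{H^L}\lesssim2^{jL}\|\varphi\|_{L^2},\qquad\|g-P_jg\|_{H^{-1}(\mathbb R)}\lesssim2^{-j}\|g\|_{L^2}.\tag{A.1}$$

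For smooth $g$ and $l<L$,

$$\|D^l(g-P_jg)\|_\infty\lesssim2^{-j(L-l)}\|g^{(L)}\|_\infty,\qquad\|D^lP_jg\|_\infty\lesssim2^{j(l+1)}\|g\|_{L^1}.\tag{A.2}$$

For $K\ge1$ and an integer $n>s$,

$$\|g\|_{B^s_{p,1}}\lesssim K^s\big(\|g\|_{L^p}+K^{-n}\|g\|_{W^{n,p}}\big).\tag{A.3}$$
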